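# How Much Does Self-Prediction Help? Optimal Value Estimation under Distractions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an auxiliary task can improve value estimation when the reward lies in a low-dimensional invariant subspace of the dynamics, and we show that latent self-prediction delivers this improvement. With $T$ transitions, $d$-dimensional observations and reward variance $\sigma^2$, TD learning has squared error of order at least $\sigma^2d/T$. The optimal error replaces $d$ by a *resonance dimension*, which counts the directions in which distractions can imitate the dynamics of the task. A projected self-prediction loss attains this error under every invertible observation function, up to an additive $O(\log d)$ in the dimension. A local minimax bound shows that no learner improves even its leading constant. For linear-Gaussian systems the bounds match far below the sample size that TD requires. For finite chains they match once $T$ is polynomially large. We also show that stacking frames of white noise can remove almost all of the benefit, and that the usual stop-gradient update can lose it because of a single slow distractor.

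## 1 Introduction

Latent self-prediction is a widely used auxiliary task in deep reinforcement learning (Schwarzer et al., 2021; Ni et al., 2024). Voelcker et al. (2024) asked when it helps, and introduced a model with observation functions, distractions, and a reward spanned by a few eigenvectors of the dynamics. They showed that the sum of the TD and self-prediction losses has a stationary point with no value error.

This shows that the two losses are compatible. It does not show a benefit, because with exact expectations TD alone has the same stationary point. We therefore turn to finite data and ask two questions. *(a) What is the smallest value error that any auxiliary task can achieve, and does self-prediction achieve it? (b) Which property of a distraction determines that error?*

In Section 3 we define the resonance dimension $\mathfrak d\le d$ and a joint loss. In Section 4 we prove that the answer to (a) is an explicit quantity of order

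$$\frac{\sigma^2\,\mathfrak d}{T},\qquad\text{compared with}\qquad \frac{\sigma^2 d}{T}\quad\text{for TD}.$$

The upper and lower bounds apply to each problem separately and need no symmetry or spectral gap. They yield problems on which the joint loss needs $\Theta(\sigma^2\log d)$ samples, TD needs $\Omega(\sigma^2d)$, and reward-free feature learning fails with any amount of data.

In Section 5 we answer (b) by computing the gain $d/\mathfrak d$ for several distractions. For large $d$ it has the following orders.

| Distraction | Gain over TD |
|---|---|
| White noise, or deterministic motion | $\sigma^2$ |
| Reversible, with $\mathfrak d$ averaged over one-dimensional tasks | $\sigma$ |
| White noise stacked over $\Theta(\log\sigma)$ frames | $\log\sigma$ |
| Independent copies of the task | $1$ |

Earlier analyses of self-prediction describe population dynamics or give upper bounds for finite decoder classes. To our knowledge, these are the first matching bounds on its statistical benefit. Appendix A discusses related work, and all proofs are in Appendices B and C.

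## 2 Background

We write $|\cdot|$ for the Euclidean norm of a vector or of a $d\times k$ matrix. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

**Policy evaluation.** We fix a policy and a discount $\gamma\in[0,1)$. States are vectors $x\in\mathbb R^d$.

**Assumption 1 (Data).** The transitions $(x,R,x')$ are i.i.d. and $\mathbb E[xx^\top]=I$. The reward is $R=x^\top r+\sigma\eta$, where $\eta\sim N(0,1)$ is independent of the states and $\sigma\ge1$. The learner sees $(\mathcal O^\top x,R,\mathcal O^\top x')$ for an unknown invertible matrix $\mathcal O$. We set $P=\mathbb E[xx'^\top]$.

**Assumption 2 (Low-dimensional task).** There are unknown $\Phi\in\mathbb R^{d\times k}$ of rank $k$, $F\in\mathbb R^{k\times k}$ and $w\in\mathbb R^k$ such that $r=\Phi w$, and the innovation $\omega=\Phi^\top x'-F^\top\Phi^\top x$ satisfies

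$$\mathbb E[\omega\mid x]=0,\qquad \operatorname{Cov}(\omega\mid x)\preceq I.$$

The spectral radius of $\gamma F$ is less than one.

It follows that $P\Phi=\Phi F$. The value function is $x\mapsto x^\top V$, where

$$V=\Phi v,\qquad v=(I-\gamma F)^{-1}w.$$

**Assumption 3 (Regularity).** The numbers

$$k,\ \|\Phi\|,\ \|\Phi^+\|,\ \|F\|,\ |w|,\ \|[w,Fw,\dots,F^{k-1}w]^{-1}\|,\ \|(I-\gamma P)^{-1}\|,\ \|\mathbb E[x'x'^\top]\|$$

are at most $L$, and one of the following holds.

- **(G)** $x\sim N(0,I)$ and $x'=P^\top x+\zeta$, with independent $\zeta\sim N(0,\Gamma)$ and $\Phi^\top\Gamma\Phi=I$. The matrix $\Gamma$ may be singular.
- **(B)** $|x|^2,|x'|^2\le Ld$ and $|\omega|\le L$.

Under stationary sampling, the last two numbers in the list are at most $1/(1-\gamma)$. The others describe only the task. Case (B) allows nonlinear distractions, including ones driven by the task.

Case (B) also contains the *finite chains* of Voelcker et al. Take $x=\sqrt d\,e_i$ with $i$ uniform, so that $P$ is the transition matrix. If $r$ is spanned by $m$ eigenvectors, as in their Assumption 4, then a suitably scaled basis $\Phi$ of $\operatorname{span}(r,Pr,P^2r,\dots)$ satisfies our Assumption 2 with $k\le m$.

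The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $L$. In particular, they are independent of $d,T,\sigma$ and $\mathcal O$. We take $T\ge2$, express estimates in the coordinates of $x$, and measure

$$\operatorname{err}(\hat V)=\mathbb E\min\{1,|\hat V-V|^2\}.$$

**TD learning alone.** Stack $T$ observations, next observations and rewards as the rows of $\mathbf O,\mathbf O',\mathbf R$. Consider a two-layer linear network with encoder $\Psi$ and value weights $\hat v\neq0$. At a stationary point of the empirical TD update,

$$\mathbf O^\top(\mathbf O\Psi\hat v-\mathbf R-\gamma\mathbf O'\Psi\hat v)=0.$$

Thus the network outputs the least-squares TD (LSTD) estimate $\hat V_{\rm td}$, whatever its width.

**Proposition 1 (Baseline).** *Suppose $T\ge Cd$ in case (G), or $T\ge Cd\log T$ in case (B), for a sufficiently large $C=C(L)$. Then $\operatorname{err}(\hat V_{\rm td})\gtrsim\min\{1,\sigma^2d/T\}$.*

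## 3 Formalizing the statistical cost of distractions

### 3.1 The resonance dimension

Let $q$ be the characteristic polynomial of $F$. Every task feature $u\in\operatorname{span}(\Phi)$ satisfies $q(P)u=0$. If another feature nearly satisfies this equation, transitions do little to distinguish it from a task feature, and the learner has to rely on rewards.

**Definition 1 (Resonance dimension).** For $\rho\ge1$, let

$$\mathfrak d(\rho)=\operatorname{tr}\big(I+\rho\,q(P)^\top q(P)\big)^{-1}=\sum_{j=1}^d\frac1{1+\rho s_j^2},$$

where the $s_j$ are the singular values of $q(P)$. We write $\mathfrak d=\mathfrak d(\sigma^2)$ and $\mathcal R=\sigma^2\mathfrak d/T$.

To obtain exact constants, define operators on $\mathbb R^{d\times k}$ by

$$\mathcal LX=PX-XF,\qquad \mathcal J_\rho X=\mathcal L^*\mathcal LX+\rho^{-1}Xww^\top,\qquad \mathcal VX=Xv,$$

and set

$$\mathcal E=\frac1T\operatorname{tr}\big(\mathcal V\mathcal J_{\sigma^2}^{-1}\mathcal V^*\big).$$

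Lemma 1 shows that $\mathcal E\asymp\mathcal R$.

### 3.2 The joint loss

Let $\Pi$ be the orthogonal projector onto the column space of $\mathbf O$. For a candidate latent model and auxiliary weight $\theta=(\bar F,\bar w,\rho)$, define

$$L_\theta(\Psi)=|\Pi(\mathbf O\Psi\bar w-\mathbf R)|^2+\rho\,|\Pi(\mathbf O\Psi\bar F-\mathbf O'\Psi)|^2. \tag{1}$$

The second term is latent self-prediction. As in the projected Bellman error, $\Pi$ discards the part of the target that the current observation cannot predict linearly.

With $\bar v=(I-\gamma\bar F)^{-1}\bar w$, the TD residual is

$$(\mathbf O\Psi\bar w-\mathbf R)+\gamma(\mathbf O\Psi\bar F-\mathbf O'\Psi)\bar v .$$

So (1) is also a positive quadratic form in the projected TD and self-prediction residuals.

Given $\varepsilon\in(0,1)$, the estimator $\hat V_{\rm lat}$ has three steps.

1. Let $\theta$ range over all latent widths up to $L$ and over a grid of mesh $T^{-4}$, with the entries of $\bar F,\bar w$ in $[-L,L]$ and $\rho\in[1,T]$. Minimize the convex quadratic (1), and call the resulting value function $V_\theta$. Discard $\theta$ if $V_\theta$ is not uniquely defined by nonsingular linear systems.
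2. Compute the LSTD estimate $\tilde V$ on $\lceil\varepsilon T\rceil$ further transitions.
3. Return the $V_\theta$ closest to $\tilde V$ in mean square over the training states. Return $0$ if this is undefined.

The estimator needs only $\gamma$, $L$ and $\varepsilon$, and runs in polynomial time for fixed $L$. Its output does not depend on $\mathcal O$, because the substitution $\Psi\mapsto\mathcal O^{-1}\Psi$ removes $\mathcal O$ from every step.

## 4 Self-prediction is an optimal auxiliary task

### 4.1 What the joint loss achieves

**Theorem 1 (Upper bound).** *Let Assumptions 1–3 hold. There are $c,C>0$, depending only on $L$ and $\varepsilon$, with the following properties.*

*(a) Suppose $\mathcal R\le c$ in case (G), or $\sigma^2d\log T\le cT$ in case (B). Then*

$$\operatorname{err}(\hat V_{\rm lat})\le(1+\varepsilon)\,\mathcal E+C\,\frac{\sigma^2\log(2d)}T.$$

*(b) In case (B), whenever $1\le\rho\le\min\{\sigma^2,\ cT/(d\log T)\}$,*

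$$\operatorname{err}(\hat V_{\rm lat})\le C\,\frac{\sigma^2\,(\mathfrak d(\rho)+\log(2d))}T.$$

In case (G), the hypothesis only asks that the target error be small. Since $\operatorname{err}\le1$, the rate $\sigma^2(\mathfrak d+\log(2d))/T$ holds for every $d$, $T$ and $\sigma$.

This range is the main difficulty. The learner must resolve singular values of size $1/\sigma$, while its estimate of $P$ has operator-norm error $\sqrt{d/T}$, which can be arbitrarily larger. Lemma 3 shows that the effect of this noise is controlled by $\mathcal R$ alone.

### 4.2 What any learner can achieve

**Theorem 2 (Lower bound).** *Fix $\varepsilon\in(0,1)$ and a problem satisfying Assumptions 1–3. Suppose either that it is of type (G), and put $\kappa=1$, or that it is a finite chain with $\operatorname{Cov}(\omega\mid x)\succeq\kappa I$ for some $\kappa>0$. There are $c,C>0$, depending only on $L,\varepsilon,\kappa$, and a family $\mathcal N$ of problems of the same type containing the given one, such that the following hold.*

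*(a) Each member has the same $d,q,\sigma,\mathcal O$ and satisfies Assumptions 1–3 with $2L$. Its $P$ and $r$ are within $\varepsilon$ of the given ones, and its own value of $\mathcal E$ is at most $(1+\varepsilon)\mathcal E+C\sigma^2/T$.*

*(b) Suppose $\mathcal R\le c$ in case (G), or $T\ge C\sigma^4d^2$ for a finite chain. Then every estimator based on $T$ transitions satisfies*

$$\sup_{\mathcal N}\operatorname{err}(\hat V)\ge(1-\varepsilon)\,\kappa\,\mathcal E-C\,\frac{\sigma^2}T.$$

*(c) In case (G), every estimator satisfies $\sup_{\mathcal N}\operatorname{err}(\hat V)\ge c\min\{1,\mathcal R\}$ for every $T$.*

By (a), the upper bound holds throughout the family used for the lower bound. So when $\kappa=1$ and $\mathfrak d\gg\log d$, the local minimax error is $\mathcal E$, including its constant. A finite example with $\kappa=1$ is the Kronecker product of a noisy symmetric two-state task, with mean rewards $\pm1$, and any doubly stochastic distractor.

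> **Insight 1 (Optimality of self-prediction).** If the learner knows only that the task is low-dimensional, no auxiliary task improves on projected self-prediction, apart from an additive $O(\log d)$ in the dimension.

The next result separates the training setups compared by Voelcker et al. on a single family.

**Corollary 1 (Separation).** *In case (G), fix $\gamma$ and let $d$ be large. Take*

$$P=\operatorname{diag}\Big(\frac14+\frac{i}{2d}\Big)_{i\le d},\qquad \Gamma=I-P^2,\qquad \mathcal O=P^{-1},\qquad \sigma=d,$$

*and $r=e_j$ for an unknown $j$. Consider reaching a sufficiently small constant error for every $j$.*

1. *The joint loss needs $O(\sigma^2\log d)$ samples, and every learner needs $\Omega(\sigma^2\log d)$.*
2. *TD needs $\Omega(\sigma^2d)$ samples.*
3. *Adding the exact population reconstruction loss, with its optimal decoder, does not change the TD update at any full-rank encoder.*
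4. *Every linear encoder of width at most $d/2$ that is trained without rewards has error at least $1/2$ for some $j$, with any linear value head and any amount of data.*

In particular, the logarithm in Theorem 1 cannot be removed in general.

## 5 Understanding the effects of distractions

### 5.1 Which distractions resonate

Append to the task an independent stationary distractor with $n=d-k$ coordinates. Then $P$ is block diagonal, with a distractor block $D$ satisfying $\|D\|\le1$, and

$$\mathfrak d(\rho)=k+\mathfrak d_D,\qquad \mathfrak d_D=\operatorname{tr}\big(I+\rho\,q(D)^\top q(D)\big)^{-1}.$$

**Proposition 2 (Resonance of distractions).** *Let $\rho\ge2$. In (a)–(c), suppose the eigenvalues of $F$ have modulus in $(0,1)$, and let constants depend on $F$.*

- *(a) For white noise ($D=0$) or deterministic motion ($D$ orthogonal), $\mathfrak d_D\asymp n/\rho$.*
- *(b) For independent copies of the task, $\mathfrak d_D=n$.*
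- *(c) For a stack of the last $\ell\ge C\log\rho$ frames of $m$ white-noise channels, so that $n=m\ell$, we have $\mathfrak d_D\asymp n/\ell+n/\rho$.*
- *(d) Let $k=1$, and average over $F=\lambda$ uniform on $[-1,1]$. The mean of $\mathfrak d_D$ is $O(n/\log\rho)$ for every $D$, and is of order $n/\sqrt\rho$ for every symmetric $D$.*

The stacked noise in (c) has only zero eigenvalues, exactly like unstacked noise. Yet an encoder can form the moving average $\sum_{j<\ell}\lambda^ju_{t-j}$ of a noise channel $u$. This feature decays at rate $\lambda$ up to an error $|\lambda|^\ell$, so it imitates a task with eigenvalue $\lambda$. Part (d) shows that, on average over one-dimensional tasks, no distractor is worse by more than a constant factor than a stack of $\Theta(\log\rho)$ such frames.

In the Kronecker model $P=P_M\otimes P_N$, with symmetric factors whose eigenvalues are $\lambda_i$ and $\mu_j$, the definition gives

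$$\mathfrak d(\rho)=\sum_{i,j}\frac1{1+\rho\,q(\lambda_i\mu_j)^2}.$$

Here nearly static distractor modes also resonate, through their products with task features.

> **Insight 2 (Resonance).** A distraction is statistically harmful when the encoder can use it to imitate the dynamics of the task. For nonreversible distractions, the eigenvalues do not determine whether this is possible.

### 5.2 The cost of the stop-gradient

Practical agents use a stop-gradient where (1) uses a projection. We compare the two in the simplest case.

Take case (G) with $k=1$, $\mathcal O=I$, $\Phi\propto e_1$ and $P=\lambda\oplus D$, where $0<\lambda<1$ and $D$ is a symmetric contraction. Consider the two-timescale stop-gradient flow of Voelcker et al. for the empirical loss $L_{\rm td}+\beta L_{\rm lat}$, with $\beta\ge0$. This flow conserves the norm of the encoder, which we fix to $|\Phi|$. Put

$$H_\beta=v^2(I-\gamma D)+\beta\lambda(\lambda I-D).$$

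**Proposition 3 (Efficiency of the stop-gradient).** *Fix the problem, suppose $H_\beta$ is invertible, and let $T\to\infty$. With probability tending to one, the flow has a unique equilibrium near $\Phi$, and it is stable if and only if $H_\beta\succ0$. The distractor coordinates of its value error, multiplied by $\sqrt T$, are asymptotically normal with total variance*

$$\mathcal A_\beta=v^2\big(v^2\sigma^2+(\gamma v^2+\beta\lambda)^2\big)\operatorname{tr}H_\beta^{-2}.$$

*With constants that may also depend on $\lambda$:*

- *(a) If $D\preceq\lambda I$, the weight $\beta=\sigma$ is stable and gives the optimal order $\mathcal A_\beta\asymp\sigma^2(\mathfrak d-1)$.*
- *(b) If $D$ has an eigenvalue at least $\lambda+g$ with $g>0$, every stable weight gives $\mathcal A_\beta\gtrsim g^2\sigma^2(d-1)$.*

Adding one distractor coordinate increases $\mathfrak d$ by at most one. In (b), that coordinate returns the stop-gradient equilibrium to the error rate of TD.

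> **Insight 3 (Stop-gradient and projection).** In this model, the stop-gradient update is rate-optimal when no distractor is slower than the task. One slower distractor removes its benefit against all the others. The projected loss keeps that benefit.

## 6 Conclusions

For a low-dimensional task, the best possible gain from an auxiliary loss is governed by $d/\mathfrak d$, and projected self-prediction attains it. Since $d/\mathfrak d\lesssim\sigma^2$, large gains on a fixed task and discount require both a weak reward signal and distractions that do not resonate.

This agrees qualitatively with the MinAtar experiments of Voelcker et al., where self-prediction had some advantage under random noise and no clear advantage when another game was the distractor. Those experiments involve nonlinear networks and control, so they do not test our theorems. Our results suggest two direct experiments: varying the number of stacked noisy frames, and replacing the stop-gradient by a projection.

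## A Related work

The observation model, the low-dimensional reward assumption and the comparison of training setups come from Voelcker et al. (2024). Like Tang et al. (2023), Khetarpal et al. (2024) and Arbel et al. (2026), they analyze population dynamics. Combining reward prediction with latent prediction is standard (Gelada et al., 2019; Ni et al., 2024).

Amortila et al. (2024) give sample-complexity guarantees for an optimistic self-predictive method, and Efroni et al. (2022) filter exogenous distractors using inverse dynamics. These works address exploration with general decoder classes. We address evaluation and identify the optimal error on each problem.

Without structural constraints, LSTD equals the estimate from a full linear model (Parr et al., 2008), and Khamaru et al. (2021) give local minimax bounds for tabular evaluation. The closest statistical comparison is that of Cheikhi and Russo (2024), who prove a factor-$d$ gap between LSTD and a learner that knows the dynamics are diagonal. Our learner is given no basis, and we determine the gap for every distractor matrix.

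Loss (1) is an instrumental-variables criterion, like the projected Bellman error (Sutton et al., 2009). For fixed $d$ and $T\to\infty$, the inverse-information form of $\mathcal E$ is what the theory of moment restrictions predicts (Hansen, 1982; Chamberlain, 1987). That theory does not give bounds uniform in $d$ and $\sigma$.

The definition of $\mathfrak d$ has the form of an effective dimension (Zhang, 2005). Regularizing with an estimated operator is the idea behind manifold regularization (Belkin et al., 2006). Ostrovskii (2024), following Juditsky and Nemirovski, estimates signals annihilated by an unknown polynomial of the known shift operator. Our operator is arbitrary and must itself be estimated.

The proofs use Girko's device of embedding a matrix in a symmetric block matrix, and stochastic calculus for resolvents as in von Soosten and Warzel (2019). Proposition 2(c) is an instance of singular-value splitting for Toeplitz matrices (Böttcher and Silbermann, 1999). The determinant argument in Proposition 2(d) follows Craig and Simon (1983).

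## B Helpful definitions and lemmata

By invariance we take $\mathcal O=I$ when analyzing estimators.

### B.1 Standard tools

**Concentration** (Tropp, 2012; Vershynin, 2018). Let $S=T^{-1}\sum_tx_tx_t^\top$ and $S'=T^{-1}\sum_tx_tx_t'^\top$. With probability $1-O(1/T)$,

$$\|S-I\|+\|S'-P\|\lesssim\begin{cases}\sqrt{(d+\log T)/T}&\text{in case (G)},\\ \sqrt{d\log T/T}&\text{in case (B)},\end{cases}\tag{2}$$

provided the right side is at most one. In case (B) this is the matrix Bernstein inequality, with summands of norm and variance $O(d)$.

**Sign patterns** (Warren, 1968). Any $n\ge m$ polynomials of degree at most $\Delta$ in $m$ real variables have at most $(4e\Delta n/m)^m$ sign patterns without zeros.

**Dudley's inequality** (Vershynin, 2018). Suppose $\langle u,g\rangle$ is centered and sub-Gaussian with variance proxy $s^2|u|^2$ for all $u$. For a set of unit vectors with packing numbers $N(t)$,

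$$\mathbb E\sup_u\langle u,g\rangle^2\lesssim s^2\Big(1+\int_0^1\sqrt{\log N(t)}\,dt\Big)^2.$$

**Van Trees inequality** (Gill and Levit, 1995). Suppose a smooth model indexed by $\vartheta\in[-s,s]^m$ has Fisher information at most $aI$. Under the prior with density $\prod_is^{-1}\cos^2(\pi\vartheta_i/2s)$, every estimator of $b^\top\vartheta$ has mean squared error at least $|b|^2/(a+\pi^2/s^2)$.

### B.2 The information operator

**Lemma 1.** *For every $d\times d$ matrix $A$ with $\|A\|\lesssim1$,*

$$|X|^2\lesssim|AX-XF|^2+|Xw|^2.\tag{3}$$

*For $\rho\ge1$ we have $\mathfrak d(\rho)\ge1$, $\rho\mathfrak d(\rho)\gtrsim d$, $\|\mathcal J_\rho^{-1}\|\lesssim\rho$, and*

$$\operatorname{tr}\mathcal J_\rho^{-1}\asymp\operatorname{tr}(\mathcal V\mathcal J_\rho^{-1}\mathcal V^*)\asymp\rho\,\mathfrak d(\rho).$$

*Proof.* Put $y_j=XF^jw$ and $u_j=(AX-XF)F^{j-1}w=Ay_{j-1}-y_j$. By Assumption 3,

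$$|X|^2\asymp\sum_{j=0}^{k-1}|y_j|^2,\qquad|AX-XF|^2\asymp\sum_{j=1}^k|u_j|^2.$$

Since $y_j=A^jy_0-\sum_{i=1}^jA^{j-i}u_i$, the map $X\mapsto(y_0,u_1,\dots,u_{k-1})$ is a linear bijection, and both it and its inverse have bounded norm. This proves (3), and hence $\|\mathcal J_\rho^{-1}\|\lesssim\rho$.

By Cayley–Hamilton, $Xq(F)w=0$. Substituting the formula for $y_j$ gives $q(A)y_0=u_k+\sum_{j<k}B_ju_j$ with $\|B_j\|\lesssim1$. For $A=P$ we obtain

$$\langle X,\mathcal J_\rho X\rangle\asymp\rho^{-1}|y_0|^2+|q(P)y_0|^2+\sum_{j=1}^{k-1}|u_j|^2.\tag{4}$$

We have $\mathfrak d(\rho)\ge k$ because $q(P)\Phi=0$, and $\rho\mathfrak d(\rho)\gtrsim d$ because $\|q(P)\|\lesssim1$.

Now let $X\sim N(0,\mathcal J_\rho^{-1})$. Inverting (4) gives

$$\mathbb E|Xw|^2\asymp\rho\mathfrak d(\rho),\qquad \mathbb E|X|^2\asymp\rho\mathfrak d(\rho)+(k-1)d\asymp\rho\mathfrak d(\rho).$$

It remains to bound $\mathbb E|Xv|^2$ from below. We have $Xw=(I-\gamma P)Xv+\gamma(\mathcal LX)v$ and $\mathbb E|\mathcal LX|^2\le dk$, so $\rho\mathfrak d(\rho)\lesssim\mathbb E|Xv|^2+d$. Finally, $\|\mathcal J_\rho\|\lesssim1$ and $|v|\gtrsim1$ give $d\lesssim\mathbb E|Xv|^2$. ∎

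### B.3 The joint loss at the true latent model

Fix $\theta=(F,w,\rho)$ with $1\le\rho\le\sigma^2$. Condition on $x_1,\dots,x_T$ and assume $\|S-I\|\le1/2$. Let $\boldsymbol\eta$ collect the reward noise, and define

$$U=\mathbf O(TS)^{-1/2},\qquad W=U^\top(\mathbf O'-\mathbf OP),\qquad\xi=U^\top\boldsymbol\eta,\qquad\tau=\sqrt{T/\rho}.$$

Then $U^\top U=I$, $\Pi=UU^\top$, and $\xi\sim N(0,I)$ is independent of $W$. On $\mathbb R^{d\times k}$, put

$$MX=\sqrt T S^{1/2}\mathcal LX+WX,\qquad BX=SXww^\top,\qquad J=M^*M+\tau^2B.$$

In this notation,

$$L_\theta(\Psi)/\rho=|M\Psi|^2+|\tau S^{1/2}(\Psi-\Phi)w-\sigma\rho^{-1/2}\xi|^2.$$

When $J$ is invertible, direct multiplication shows that

$$\mathcal H=\begin{pmatrix}\tau I&M\\M^*&-\tau B\end{pmatrix}\quad\text{has inverse}\quad\mathcal G=\begin{pmatrix}Q/\tau&MJ^{-1}\\J^{-1}M^*&-\tau J^{-1}\end{pmatrix},$$

where $Q=I-MJ^{-1}M^*$. Since $M\Phi=W\Phi$, the normal equations for the minimizer $\hat\Phi$ give

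$$\hat\Phi-\Phi=-[\mathcal G\nu]_2,\qquad\nu=\big(W\Phi,\ \sigma\rho^{-1/2}S^{1/2}\xi w^\top\big),\tag{5}$$

where $[\cdot]_2$ denotes the second block.

A subscript $0$ on an operator means that $W$ is replaced by zero. Thus $\mathcal H=\mathcal H_0+\mathcal W$, with $\mathcal W(Y,X)=(WX,W^\top Y)$. Write $f=\operatorname{tr}J^{-1}$. By Lemma 1,

$$f_0\asymp\rho\mathfrak d(\rho)/T,\qquad\tau^2f_0\gtrsim1,\qquad f_0\gtrsim d/T.\tag{6}$$

**Lemma 2.** *If $\|W\|\le\sqrt T$, then $\|J^{-1}\|\lesssim\tau^{-2}$, $\|\mathcal G\|\lesssim\tau^{-1}$ and $\|\mathcal G\|_{\rm HS}^2\asymp f$. Both diagonal blocks of $\mathcal G$ have trace norm $O(\tau f)$.*

*Proof.* The first claim follows from (3) with $A=P+(TS)^{-1/2}W$, using $T\ge\tau^2$. Since $M^*M\preceq J$, we have $0\preceq Q\preceq I$ and $(MJ^{-1})^*MJ^{-1}\preceq J^{-1}$. This bounds $\|\mathcal G\|$.

Because $M$ is square,

$$\operatorname{tr}Q=\operatorname{tr}(I-J^{-1}M^*M)=\tau^2\operatorname{tr}(J^{-1}B)\lesssim\tau^2f.$$

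This gives the trace norms. Together with the preceding bounds, it shows that each block has squared Hilbert–Schmidt norm $O(f)$. Conversely,

$$f=\|MJ^{-1}\|_{\rm HS}^2+\tau^2\operatorname{tr}(J^{-1}BJ^{-1})\lesssim\|\mathcal G\|_{\rm HS}^2.\qquad∎$$

The next lemma does not require $\|\mathcal G_0\mathcal W\|$ to be small.

**Lemma 3 (Stability under Gaussian noise).** *In case (G), let $\rho=\sigma^2$ and $f_0\le1$. There is an event $\Omega$, of probability $1-O(f_0^2)$, on which $\|W\|\le\sqrt T$, and*

$$\mathbb E\big[1_\Omega\,|(\mathcal G-\mathcal G_0)\nu|^2\big]\lesssim f_0^2.$$

*Proof.* **Second moments.** The rows of $W$ are independent with law $N(0,\Gamma)$, and $\|\Gamma\|\le L$. For $z=(Y,X)$ and $z'=(Y',X')$, we have $\langle z',\mathcal Wz\rangle=\langle W,Y'X^\top+YX'^\top\rangle$. Hence

$$\mathbb E\langle z',\mathcal Wz\rangle^2\le L|z|^2|z'|^2,\qquad\mathbb E\|A_1\mathcal WA_2\|_{\rm HS}^2\le L\|A_1\|_{\rm HS}^2\|A_2\|_{\rm HS}^2\tag{7}$$

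for all fixed operators $A_1,A_2$.

For a fixed symmetric operator $Z$, let $\mathcal S[Z]=\mathbb E[\mathcal WZ\mathcal W]$. By (7) and the spectral theorem, the diagonal blocks of $Z$ contribute at most $L$ times their trace norm to $\|\mathcal S[Z]\|$. The off-diagonal blocks consist of $k^2$ matrices of size $d\times d$ each. For such a matrix $N$, we have $\mathbb E[WNW]=N^\top\Gamma$, so these blocks contribute $O(\|Z\|)$. Under the hypothesis of Lemma 2, therefore,

$$\|\mathcal S[\mathcal G]\|\lesssim\tau f+\tau^{-1}.\tag{8}$$

**Interpolation.** Realize $W$ as the endpoint of a Brownian motion $(W_s)_{0\le s\le1}$ that is independent of $\xi$. Let $s_*$ be the first time that

$$\|W_s\|=\sqrt T\qquad\text{or}\qquad\|\mathcal G_s-\mathcal G_0\|_{\rm HS}=\sqrt{f_0},$$

and let $\Omega$ be the event that neither occurs by time $1$. Before $s_*$, Lemma 2 gives $f_s\asymp\|\mathcal G_s\|_{\rm HS}^2\lesssim f_0$. Then (6) and (8) give $\|\mathcal G_s\mathcal S[\mathcal G_s]\|\lesssim f_0$.

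By Itô's formula,

$$d\mathcal G_s=-\mathcal G_s\,d\mathcal W_s\,\mathcal G_s+\mathcal G_s\mathcal S[\mathcal G_s]\mathcal G_s\,ds.$$

In Hilbert–Schmidt norm, the drift is $O(f_0^{3/2})$. By (7), the quadratic variation grows at rate $O(f_0^2)$. The Burkholder–Davis–Gundy inequality, whose constant in a Hilbert space is dimension-free, gives

$$\mathbb E\sup_{s\le1\wedge s_*}\|\mathcal G_s-\mathcal G_0\|_{\rm HS}^4\lesssim f_0^4.\tag{9}$$

By Markov's inequality, the process stops for the second reason with probability $O(f_0^2)$. By Doob's inequality, it stops for the first with probability at most $\mathbb E\|W\|^4/T^2\lesssim(d/T)^2\lesssim f_0^2$.

**The reward noise.** The second block of $\nu$ is centered, independent of the Brownian motion, and has bounded covariance. Its contribution to the claimed bound is $O(f_0^2)$ by (9).

**The transition noise.** The remaining part of $\nu$ is $\mathcal W\phi$, where $\phi=(0,\Phi)$. Let $z_s=\mathcal G_s\mathcal H_0\phi$, so that $z_0=\phi$ and $\mathcal G_s\mathcal W_s\phi=\phi-z_s$. Since $\mathcal H_0\phi=(0,-\tau B\Phi)$, Lemma 2 gives $|z_s|\lesssim1$ before $s_*$. Moreover,

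$$dz_s=-\mathcal G_s\,d\mathcal W_s\,z_s+\mathcal G_s\mathcal S[\mathcal G_s]z_s\,ds,$$

so $\mathbb E|z_{s\wedge s_*}-\phi|^2\lesssim f_0$. On $\Omega$,

$$(\mathcal G-\mathcal G_0)\mathcal W\phi=\int_0^1(\mathcal G_s-\mathcal G_0)\,d\mathcal W_s\,z_s+\int_0^1\mathcal G_0\,d\mathcal W_s\,(z_s-\phi)-\int_0^1\mathcal G_s\mathcal S[\mathcal G_s]z_s\,ds.$$

Stop the three integrals at $s_*$, which does not change them on $\Omega$. By the Itô isometry, (7) and (9), the first two have second moment $O(f_0^2)$. The third has norm $O(f_0)$. ∎

## C Proofs of main results

### Proof for Section 2

**Proof of Proposition 1.** By (2), with probability at least $1/2$ both $S$ and $\hat A=S-\gamma S'$ have bounded norm and bounded inverse. Given the states and next states, $\hat V_{\rm td}$ is Gaussian with covariance $\sigma^2T^{-1}\hat A^{-1}S\hat A^{-\top}$. All eigenvalues of this covariance are $\gtrsim\sigma^2/T$. Shifting a centered Gaussian cannot increase its mass in a centered ball, so $|\hat V_{\rm td}-V|^2\gtrsim\sigma^2d/T$ with constant probability. ∎

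### Proofs for Section 4

**Proof of Theorem 1.** In part (a), take $\rho=\sigma^2$. We may assume $\sigma^2\le T$, since the claims are otherwise trivial. Set

$$\mathcal E_\rho=\frac{\sigma^2}{\rho T}\operatorname{tr}(\mathcal V\mathcal J_\rho^{-1}\mathcal V^*)\asymp\frac{\sigma^2\mathfrak d(\rho)}T\asymp\frac{\sigma^2}\rho f_0 .$$

Both parts follow if we prove the bound in (a) with $\mathcal E_\rho$ in place of $\mathcal E$.

Let $\varepsilon_1>0$ be small, to be chosen in terms of $\varepsilon$ and $L$. Note that $W=\sqrt TS^{-1/2}(S'-SP)$. By (2), (6) and Lemma 2, we can choose $c$ so that, outside an event of probability $C/T$:

- the deviations in (2) are at most $\varepsilon_1$ in both samples;
- in case (G), $f_0\le\varepsilon_1^2$;
- in case (B), $\|W\|\le\sqrt T$ and $\|\mathcal G_0\|\,\|W\|\le\varepsilon_1$.

In case (G) we also discard the complement of $\Omega$. The discarded events add at most $C/T+O(\varepsilon_1^2\mathcal E_\rho)$ to the truncated error. Below, expectations of error terms are taken over the retained event.

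*Step 1: the true latent model.* Given $x_1,\dots,x_T$, and before any restriction on $W$, the two blocks of $\nu$ are independent and centered. The first is $U^\top$ applied to the matrix of innovations, so its covariance is at most $I$. The second has covariance $(\sigma^2/\rho)B$. Hence

$$\operatorname{Cov}[\mathcal G_0\nu]_2\preceq J_0^{-1}\Big(M_0^*M_0+\frac{\sigma^2}\rho\tau^2B\Big)J_0^{-1}\preceq\frac{\sigma^2}\rho J_0^{-1}\preceq\frac{\sigma^2}{(1-\varepsilon_1)\rho T}\mathcal J_\rho^{-1}.$$

We also have $\mathbb E|(\mathcal G-\mathcal G_0)\nu|^2\lesssim\varepsilon_1^2\mathcal E_\rho$. In case (G) this is Lemma 3. In case (B) it follows from $\mathcal G=(I+\mathcal G_0\mathcal W)^{-1}\mathcal G_0$ and $\mathbb E|\mathcal G_0\nu|^2\lesssim(\sigma^2/\rho)\|\mathcal G_0\|_{\rm HS}^2$. By (5),

$$\big(\mathbb E|\hat\Phi v-V|^2\big)^{1/2}\le(1+O(\varepsilon_1))\sqrt{\mathcal E_\rho}.\tag{10}$$

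*Step 2: rounding.* Let $\theta_*$ be the grid point nearest to $(F,w,\rho)$. The normal equations are $J\Psi=\rho^{-1}\mathbf O^\top\mathbf Rw^\top$. At the true parameter $\|J^{-1}\|\lesssim1$, and $J$ is $O(T)$-Lipschitz in $\theta$. The right side has norm and Lipschitz constant $O(T(1+|\xi|))$.

Since a small $c$ forces $T$ to be large, $\theta_*$ is not discarded, and

$$|V_{\theta_*}-\hat\Phi v|\lesssim T^{-2}(1+|\xi|).$$

So (10) also holds for $V_{\theta_*}$.

*Step 3: complexity of the candidates.* Condition on the training sample, and write $\langle a,b\rangle_S=a^\top Sb$. Let $\mathcal U$ be the set of nonzero differences $V_\theta-V_{\theta_*}$, normalized in this inner product. We claim that its packing numbers satisfy

$$\log N(t)\lesssim\log(2d/t),\qquad 0<t\le1.\tag{11}$$

It suffices to treat each latent width separately. Then $\theta$ has $m=O(1)$ coordinates. By Cramer's rule, for each vector $g$ the sign of $\langle g,V_\theta-V_{\theta_*}\rangle_S$ is the sign of a polynomial in $\theta$ of degree $O(d)$.

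Take $N$ points of $\mathcal U$ at mutual distance at least $t$. A uniformly random hyperplane separates a given pair with probability at least $t/\pi$. By a union bound, some $n=m+\lceil2\pi t^{-1}\log N\rceil$ hyperplanes separate all pairs and contain none of the points. Warren's bound gives $N\le(O(dn))^m$, which implies (11).

*Step 4: selection.* Let $Z=\max_{u\in\mathcal U}|\langle u,\tilde V-V\rangle_S|$. Expanding $|\hat V_{\rm lat}-\tilde V|_S^2\le|V_{\theta_*}-\tilde V|_S^2$ gives

$$|\hat V_{\rm lat}-V|_S^2-|V_{\theta_*}-V|_S^2\le2Z\,|\hat V_{\rm lat}-V_{\theta_*}|_S.$$

By the triangle inequality,

$$|\hat V_{\rm lat}-V|_S\le|V_{\theta_*}-V|_S+2Z.\tag{12}$$

Let $T'=\lceil\varepsilon T\rceil$ and $A=I-\gamma P$. Let $\tilde A$, $g_1$ and $g_2$ be the held-out averages of $x(x-\gamma x')^\top$, $\sigma\eta x$ and $\gamma(\omega^\top v)x$. Then

$$\tilde V-V=\tilde A^{-1}g_1+A^{-1}g_2+(\tilde A^{-1}-A^{-1})g_2.$$

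Given all held-out states and next states, the first term is Gaussian with covariance $O(\sigma^2/T')$. Given only the held-out current states, the second is sub-Gaussian with variance proxy $O(1/T')$. The third has second moment $O(\varepsilon_1^2d/T')$.

Dudley's inequality, (11) and $d/T\lesssim\mathcal E_\rho$ now yield

$$\mathbb EZ^2\lesssim\frac{\sigma^2\log(2d)}{\varepsilon T}+\frac{\varepsilon_1^2}\varepsilon\mathcal E_\rho.$$

Combine this with (10), (12) and $\|S-I\|\le\varepsilon_1$. Apply $(a+b)^2\le(1+\varepsilon/2)a^2+(1+2/\varepsilon)b^2$, and take $\varepsilon_1$ sufficiently small. ∎

**Proof of Theorem 2.** Write $\mathcal J=\mathcal J_{\sigma^2}$. In this proof, implicit constants may also depend on $\kappa$.

For $X$ in a subspace $\mathcal X$, with $|X|\le\delta$, we construct a problem with encoder $\Phi+X$ and unchanged $F,w$. Its reward is $r+Xw$ and its value is $V+Xv$. The family $\mathcal N$ consists of these problems, together with the original problem with reward $(1+t)r$ for $|t|\le\delta$. Let $\varepsilon_1$ be small in terms of $L,\varepsilon,\kappa$.

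*Gaussian construction.* Take $\delta=\varepsilon_1$ and $\mathcal X=\{X:\Phi^\top\Gamma X=0\}$, which has codimension $k^2$. Keep $\Gamma$ and set

$$P_X=P-(\mathcal LX)\Phi^\top\Gamma.$$

Then $P_X(\Phi+X)=(\Phi+X)F$. The conditional mean of $x'$ moves by $-\Gamma\Phi(\mathcal LX)^\top x$, which lies in the range of $\Gamma$. Since $\Phi^\top\Gamma\Phi=I$, the Fisher information of one transition in a direction $Y\in\mathcal X$ is exactly

$$|\mathcal LY|^2+\sigma^{-2}|Yw|^2=\langle Y,\mathcal JY\rangle.$$

Replacing $P$ by $P_X$ changes $\mathcal J$, and hence $\mathcal J^{-1}$, by an operator of rank at most $2k^2$. Both inverses have norm $O(\sigma^2)$ by (3). So $\mathcal E$ changes by $O(\sigma^2/T)$.

*Finite-chain construction.* Take $\mathcal X=\mathbb R^{d\times k}$, $h=\varepsilon_1/\sigma$ and $\delta=h/\sqrt d$. Put

$$\Sigma_x(X)=\mathbb E[(\Phi+X)^\top x'\omega^\top\mid x]=\operatorname{Cov}(\omega\mid x)+O(h),$$

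$$a_x=-\Sigma_x(X)^{-1}(\mathcal LX)^\top x=O(h).$$

Multiply the probability of each transition by $1+a_x^\top\omega$. The result $P_X$ is stochastic because $\omega$ is bounded and conditionally centered. The choice of $a_x$ gives $P_X(\Phi+X)=(\Phi+X)F$.

The derivative of $a_x$ in a direction $Y$ is

$$\dot a_x=-\Sigma_x(X)^{-1}\big((\mathcal LY)^\top x+\mathbb E[Y^\top x'\omega^\top\mid x]\,a_x\big).$$

The Fisher information of the transition is therefore

$$\mathbb E\frac{(\dot a_x^\top\omega)^2}{1+a_x^\top\omega}\le\frac{1+O(h)}\kappa\big(|\mathcal LY|+O(h)|Y|\big)^2.$$

By Lemma 1, $h^2|Y|^2\lesssim\varepsilon_1^2\langle Y,\mathcal JY\rangle$. Including the reward, the information is at most $(1+O(\varepsilon_1))\kappa^{-1}\mathcal J$. Also $\|P_X-P\|\lesssim h$, so the same inequality shows that $\mathcal J$ and $\mathcal E$ change by a factor $1+O(\varepsilon_1)$.

*Part (a).* In both constructions, restoring the normalization of the innovations requires a change of latent basis by $I+O(\varepsilon_1)$. This changes $\mathcal E$ by a factor $1+O(\varepsilon_1)$, and so does rescaling the reward. The bounds in Assumption 3 change by $O(\varepsilon_1)$. This proves (a).

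*Part (b).* All value vectors in $\mathcal N$ lie in a ball of diameter one. Projecting an estimate onto this ball makes its squared error at most its original truncated error. It therefore suffices to bound squared error.

Let $(E_i,\mu_i)$ be orthonormal eigenpairs of the compression of $\mathcal J$ to $\mathcal X$, and set $\mathcal K=\sum_i\mu_i^{-1}E_i\langle E_i,\cdot\rangle$. Then $\mathcal J^{1/2}\mathcal K\mathcal J^{1/2}$ is an orthogonal projector of corank at most $k^2$. By Lemma 1,

$$\frac{\operatorname{tr}\mathcal K}T\lesssim\mathcal R,\qquad\frac{\operatorname{tr}(\mathcal V\mathcal K\mathcal V^*)}T\ge\mathcal E-O(\sigma^2/T).$$

Parametrize $X=\sum_i\vartheta_i(T\mu_i)^{-1/2}E_i$ with $|\vartheta_i|\le s$. A choice $s^2\asymp\delta^2/\mathcal R$ ensures $|X|\le\delta$. The information about $\vartheta$ in $T$ transitions is at most $(1+O(\varepsilon_1))\kappa^{-1}I$. Apply the van Trees inequality to each coordinate of $Xv$ and sum:

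$$\sup_{\mathcal N}\operatorname{err}(\hat V)\ge\frac{\mathcal E-O(\sigma^2/T)}{(1+O(\varepsilon_1))\kappa^{-1}+O(\mathcal R/\delta^2)}.\tag{13}$$

The hypotheses of (b) make $\mathcal R/\delta^2$ as small as required. For finite chains this uses $\mathcal R\le\sigma^2d/T$.

*Part (c).* If $\mathfrak d$ exceeds a sufficiently large constant, (13) gives the claim. Otherwise $\mathcal R\asymp\sigma^2/T$. In that case apply the van Trees inequality to the reward scale $t$, whose information is $T|r|^2/\sigma^2$. Since $|V|\gtrsim1$, the error is $\gtrsim\min\{\delta^2,\sigma^2/T\}$. ∎

**Proof of Corollary 1.** Here $k=1$, the constant $L$ depends only on $\gamma$, and

$$\mathfrak d=\sum_i\frac1{1+(i-j)^2/4}=O(1).$$

Theorem 1 gives the upper bound in item 1. The $d$ possible value vectors are at mutual distance at least $\sqrt2$, and the corresponding data laws have pairwise Kullback–Leibler divergence $T/\sigma^2$. Fano's inequality gives the lower bound. Item 2 then follows from Proposition 1.

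For item 3, the population reconstruction loss with decoder $Y$ is $\|\mathcal O\Psi Y-P\mathcal O\|_{\rm HS}^2$ plus a constant. Since $P\mathcal O=I$, the minimum of this term over $Y$ is $d-\operatorname{rank}\Psi$. This is locally constant at every full-rank encoder.

For item 4, let $\Pi_\Psi$ project onto the learned features. Its law does not depend on $j$, and $\sum_j|\Pi_\Psi e_j|^2\le d/2$. So $\mathbb E|(I-\Pi_\Psi)e_j|^2\ge1/2$ for some $j$. The value vector is $e_j$ times a scalar that is at least one. ∎

### Proofs for Section 5

**Proof of Proposition 2.** In (a), all singular values of $q(D)$ are bounded above and below. In (b), $q(D)=0$.

For (c), after reordering coordinates, $D$ consists of $m$ copies of multiplication by $z$ on polynomials modulo $z^\ell$. Consider one copy, and assume $\ell\ge k$. If $\deg p<\ell-k$, Parseval's identity gives

$$|q(D)p|=|qp|\ge\min_{|z|=1}|q(z)|\cdot|p|.$$

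So all but $k$ singular values are bounded below.

Next, for $\deg h<k$, divide $z^\ell h=qp+e$, with $\deg p<\ell$ and $\deg e<k$. The remainder is the $\ell$-th power of the companion matrix of $q$ applied to $h$. Hence $|e|\lesssim a^\ell|h|$ for some $a<1$. Since $z^\ell h$ is orthogonal to $e$, we have $|h|\le|qp|\lesssim|p|$. Also $q(D)p=-e$.

These $p$ form a $k$-dimensional space, so $k$ singular values are $O(a^\ell)$, which is at most $\rho^{-1/2}$. Each copy therefore contributes order $1+\ell/\rho$ to $\mathfrak d_D$.

For (d), let $s_j\le2$ be the singular values of $D-\lambda I$, and let $\mu_j$ be the eigenvalues of $D$. Splitting at $s_j=\rho^{-1/4}$ gives

$$\frac1{1+\rho s_j^2}\le\rho^{-1/2}+\frac{4\log(2/s_j)}{\log\rho}.$$

Comparing the two expressions for $|\det(D-\lambda I)|$ gives $\sum_j\log(2/s_j)=\sum_j\log(2/|\mu_j-\lambda|)$. Each term on the right has a bounded integral over $\lambda\in[-1,1]$. This proves the first claim.

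For symmetric $D$, the second claim follows from

$$\int_{-1}^1\frac{d\lambda}{1+\rho(\mu-\lambda)^2}\asymp\rho^{-1/2},$$

which holds uniformly in $\mu\in[-1,1]$. ∎

**Proof of Proposition 3.** Let $\psi$ be the encoder and let $\hat F,\hat v$ be the scalar heads. The residuals are

$$e_{\rm td}=\mathbf O\psi\hat v-\mathbf R-\gamma\mathbf O'\psi\hat v,\qquad e_{\rm lat}=\mathbf O\psi\hat F-\mathbf O'\psi.$$

The heads make both residuals orthogonal to $\mathbf O\psi$. Up to a rescaling of time, the flow is

$$\dot\psi=-T^{-1}\mathbf O^\top(\hat v\,e_{\rm td}+\beta\hat Fe_{\rm lat}).$$

This field is tangent to the sphere. Near $\Phi$ it is smooth in $\psi$ and in the empirical moments.

Use the distractor coordinates $a$ of $\psi$ as a chart, and let $u_t$ be the distractor coordinates of $x_t$. At the population equilibrium, variations of the heads affect only the first coordinate of the field. So, to first order in $a$ and in the sampling errors,

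$$\dot a=-H_\beta a+\frac1T\sum_tu_t\big(v\sigma\eta_t+(\gamma v^2+\beta\lambda)\omega_t\big).$$

The implicit function theorem gives the equilibrium, and linearization gives the stability criterion. The distractor coordinates of the value error are $va$ to first order, so the central limit theorem gives $\mathcal A_\beta$.

In (a), the eigenvalue of $H_\sigma$ corresponding to an eigenvalue $\mu$ of $D$ has order $1+\sigma(\lambda-\mu)$. Thus $\operatorname{tr}H_\sigma^{-2}\asymp\mathfrak d-1$.

In (b), $H_\beta\succ0$ forces $\beta\lesssim1/g$. Hence $\|H_\beta\|\lesssim1/g$ and $\operatorname{tr}H_\beta^{-2}\gtrsim g^2(d-1)$. ∎

## D Limitations

**Limitations of the model.** We assume a fixed policy, independent transitions, Gaussian reward noise and an exactly low-dimensional task. The encoder is linear in the observations, which is no restriction for finite chains but is one for images. The alternatives in Theorem 2 couple the distractions weakly to the task, so a learner promised exact independence might do better.

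**Limitations of the bounds.** The leading term $\mathcal E$ is explicit, but we do not track how the other constants depend on the task and the discount. For finite chains, the bounds match only for polynomially large $T$ and nondegenerate innovations, and their leading constants differ by the factor $\kappa$. The search over latent models takes time $T^{O(L^2)}$, so the estimator is not a practical algorithm. Proposition 3 is local and asymptotic, and concerns a single feature.
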